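# Global Routing with Few Turns: The Limits of Rounding

Claude

*Autonomous unpublished manuscript*

We study the gate-array routing problem of Raghavan and Thompson when wires have few turns. For two-terminal nets with at most one turn per wire, a routing of width $2W-1$ can be found in polynomial time, where $W$ is the optimum. We prove that width $2W-2$ is NP-hard to guarantee, for every fixed $W\ge2$. The rational relaxation of this problem can be off by a factor of exactly two, and by an additive $\Omega((\log n)^{1/3})$ in an $n\times n$ lattice. When each net comes with two prescribed routes of at most two turns, the worst additive gap is $\Theta(\log n)$, and a sufficiently small multiple of $\log n$ is NP-hard to achieve even relative to the integer optimum.

## 1. General Outline

The first application of randomized rounding in [15] is to global routing. We are given the $n\times n$ lattice $L_n$ and a collection of nets, each with a list of allowed trees. A *routing* selects one tree per net. Its *width* is the largest number of selected trees through one edge. Let $W_I$ be the minimum width, and let $W_R$ be the optimum of the rational relaxation. Raghavan and Thompson obtain width

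$$W_R+O\big((W_R\log n)^{1/2}\big) \tag{1.1}$$

once $W_R$ exceeds a suitable multiple of $\log n$. They close by asking how tight their bounds are, and they point out that a comparison with $W_I$ might be more favorable than one with $W_R$.

The proof of (1.1) treats a tree as an arbitrary set of edges, whereas the wires of a gate-array consist of a few straight pieces. We ask how much can be gained from this. Consider two classes of instances, both with two-terminal nets.

* In a *one-turn instance*, the list of a net contains all paths with at most one turn between its terminals. There are two L-shaped paths, or a single straight one. This is the problem of Karp *et al.* [8], and the example by which randomized rounding is introduced in [12].
* In a *two-turn instance*, the list of a net contains at most two prescribed shortest paths, each with at most two turns.

We prove the following.

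1. For one-turn instances, width $2W_I-1$ is achievable in polynomial time. For every fixed $W\ge2$, it is NP-hard to distinguish $W_I\le W$ from $W_I\ge 2W-1$. Moreover, $W_I=2W_R$ occurs for every positive integer value of $W_R$.
2. For one-turn instances, $W_I-W_R$ can be $\Omega((\log n)^{1/3})$.
3. For two-turn instances, $W_I-W_R$ can be $\Omega(\log n)$, and it is NP-hard to approximate $W_I$ within an additive $\frac1{40}\log_2 n$.
4. If every allowed tree has a bounded number of straight segments, width $W_R+O(\log n)$ is achievable in randomized polynomial time.

Thus with two turns the error in (1.1) can be reduced to $O(\log n)$ and no further. With one turn it cannot be reduced to a constant.

Karp *et al.* [8] proved that optimal one-turn routing is NP-complete. We know of no earlier result that excludes a factor above $3/2$ for it, or a constant additive error. The strong hardness results for discrepancy [5] and for congestion [6], [7] concern arbitrary set systems or graphs built for the purpose. The three permutations of Newman, Neiman and Nikolov [13] have logarithmic discrepancy, and are the closest precedent for the gap in item 3. That result is an existence theorem and gives no hardness of approximation.

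All our lower bounds are obtained in two phases:

1. Design a game in which an adversary offers jobs, and a player puts each job on one of two tracks.
2. Lay out the entire game tree along the rows of the lattice, so that a routing must answer all lines of play at once.

Representing a game tree by nested geometric objects is a known device in coloring problems [9], [14]. Nested intervals are also used in the scheduling lower bound of [7]. The main new ingredients here are the games of sections 3 and 5. In these games a player who knows a solution of an NP-hard problem can keep the loads low, and when no solution exists every player is beaten.

We use two published results.

**Theorem 1.1** (Austrin, Guruswami and Håstad [2]). *Fix $g\ge1$. For CNF formulas with $2g+1$ literals per clause, it is NP-hard to distinguish those having a truth assignment with at least $g$ true literals in every clause from those that are unsatisfiable.*

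**Theorem 1.2** (Lovett and Meka [11]). *Let $w_j\in\mathbb R^N$ and $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le N/16$. Let $y\in[-1,1]^N$, and let $\delta>0$ be small. In randomized time polynomial in the input size and $1/\delta$, one can find $y'\in[-1,1]^N$ such that $|\langle y'-y,w_j\rangle|\le\lambda_j\|w_j\|_2$ for all $j$, and $|y'_i|\ge1-\delta$ for at least $N/2$ indices $i$.*

Section 2 gives the layout. Sections 3 and 4 treat one turn, and section 5 treats two. Section 6 proves the upper bound, and section 7 lists what remains open.

## 2. Scenario Trees and Their Layout

A *scenario tree* consists of a set of *tracks* and a rooted ordered tree whose nodes hold *jobs*. Each job has one or two *options*. An option is a pair $(u,z)$, where $u$ is a track and $z$ is a node, called the *scope* of the option. A job held by a node $z$ is of one of three kinds.

* A *fixed* job on $u$ has the single option $(u,z)$.
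* A *plain* job on tracks $u\ne v$ has the options $(u,z)$ and $(v,z)$.
* A *skew* job on tracks $u\ne v$ is allowed only if $z$ has exactly two children. It has the *short* option $(u,z')$, where $z'$ is the first child, and the *long* option $(v,z)$.

An *assignment* picks one option for each job. The *load* of track $u$ at a leaf is the number of picked options $(u,z)$ such that the leaf is in the subtree of $z$. The *value* of the assignment is the largest load over all tracks and leaves. Fractional assignments are defined in the same way. The *size* $s$ is the total number of tracks, nodes and jobs.

**Lemma 2.1.** *Given a scenario tree of size $s$ and integers $n\ge3s$ and $K\ge0$, one can construct a two-turn instance in $L_n$, in time polynomial in $n$ and $K$, whose routings correspond to the assignments. An assignment of value $V$ gives a routing of width at least $V+K$ and at most $\max(V+K,1)$. The same holds for fractional assignments and routings. If there are no skew jobs, the instance is a one-turn instance.*

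**Proof.** Represent the tracks by consecutive rows. Reserve for each skew job one spare row above the tracks and one below. This uses at most $2s$ rows.

Give each node $z$ a block of consecutive columns, consisting from left to right of:

1. an opening column for each job at $z$;
2. the blocks of the children of $z$, with a middle column for each skew job at $z$ inserted between the two children (if $z$ is a leaf, put here two adjacent columns, its *probe*);
3. a closing column for each job at $z$.

This uses at most $3s$ columns. Now turn each job into a net. Let $x$ and $x'$ be its opening and closing columns.

A fixed job on $u$ becomes the straight net from $(x,u)$ to $(x',u)$.

A plain job on $u,v$ becomes the net from $(x,u)$ to $(x',v)$. One of its L-shaped routes runs along row $u$, and the other along row $v$.

A skew job with short track $u$ and long track $v$ becomes the net from $(x,u)$ to $(x',r)$, where $r$ is its spare row for which $v$ lies between $u$ and $r$. The short route follows row $u$ to the middle column, moves vertically to row $r$, and follows row $r$ to the end. The long route moves vertically to row $v$, follows it to column $x'$, and moves vertically to row $r$. Both are shortest paths with two turns.

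Finally, add $K$ straight nets along the whole length of each track.

Each vertical edge, and each edge of a spare row, is available to at most one net. The route for an option $(u,z)$ has one horizontal segment on a track. This segment lies in row $u$, and crosses exactly the probes of the leaves in the subtree of $z$. So the width of row $u$ at a probe is $K$ plus the load of $u$ at that leaf.

It remains to bound the other edges of a track. Suppose that two scopes are incomparable, so that they lie under different children of their lowest common ancestor. Each of the two segments lies inside the block of the respective child, with one exception. The short segment of a skew job at the common ancestor leaves the block of the first child, but it ends before the block of the second begins. In all cases the two segments share no edge.

Hence the scopes of the segments through any one edge form a chain. All these segments cross the probe of any leaf under the lowest scope in the chain. The widest edge of a track can therefore be taken at a probe. ∎

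## 3. One-Turn Routing: The Factor Two

Giving each net a route of fractional weight at least $1/2$ shows that $W_I\le2W_R$. In this section we show that this simple rounding is optimal relative to $W_R$, and within one unit of optimal relative to $W_I$.

The difficulty is that an edge may now carry almost twice its intended load. The usual gadgets for copying a truth value fail with so much slack. We do not try to copy truth values. Instead we extract a separate truth assignment from each of several rounds, and take their majority.

Let $F$ be a CNF formula with $k$ literals per clause, repetitions allowed. Put $R=2k-1$. A *pattern* is a sequence $c=(c_1,\dots,c_R)$ obtained by placing the $k$ literals of one clause in distinct positions and leaving the other positions blank. Let $M$ be the number of patterns, which is at most $R^k$ times the number of clauses. Define

$$\delta_0=\frac1{2M},\qquad \delta_t=\frac{\delta_{t-1}^2}{4}\quad(1\le t\le R), \tag{3.1}$$

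and let $p$ be the least prime exceeding $4M^2/\delta_R^2$.

**Tracks.** The tracks are the elements of $\mathbb F_p$. Give each track $i$ a pattern $c(i)$, so that every pattern is given to at least $\delta_0p$ tracks.

**Tree.** The tree has depth $R$. Every internal node has one child for each map $\varphi(i)=ai+b$ with $a,b\in\mathbb F_p$ and $a\ne0$.

**Jobs.** The root holds no jobs. Consider a node at depth $t\ge1$ with map $\varphi$. It holds a plain job on $i$ and $\varphi(i)$ whenever $c_t(i)$ is a variable $x$ and $c_t(\varphi(i))$ is its negation $\bar x$. We call these the jobs of *round* $t$.

The jobs at one node form a matching on the tracks, since $\varphi$ is injective and no entry is both a positive and a negative literal. Also $1/\delta_R\le(8M)^{2^R}$, and the size is at most $4p^{2R+1}$. For fixed $k$, the construction thus takes polynomial time.

**Lemma 3.1.** *This scenario tree has the following properties.*

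1. *Splitting every job equally gives value at most $k/2$.*
2. *If some truth assignment leaves at most $W$ literals false in each clause, then some assignment of the jobs has value at most $W$.*
3. *If $F$ is unsatisfiable, every assignment of the jobs has value at least $k$.*

**Proof.** Along a path from the root, a track meets at most one job for each non-blank entry of its pattern. This proves (1). For (2), give each job of round $t$ to the endpoint $i$ whose literal $c_t(i)$ is false.

For (3), fix an assignment of all the jobs. We choose a path from the root one step at a time. Call track $i$ *full at time $t$* if, along the path, it has received a job in every round $t'\le t$ for which $c_{t'}(i)$ is not blank. Call a pattern *rich at time $t$* if at least $\delta_tp$ of its tracks are full at time $t$. Every pattern is rich at time $0$.

Suppose the path has reached depth $t-1$. Consider two patterns $c,c'$ that are rich at time $t-1$, with $c_t=x$ and $c'_t=\bar x$ for some variable $x$. Let $A$ and $B$ be their sets of full tracks. For a uniformly random $\varphi$, put

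$$Z=|\{i\in A:\varphi(i)\in B\}|,\qquad \mu=E(Z)=\frac{|A||B|}{p}\ge\delta_{t-1}^2p .$$

For $i\ne j$, the pair $(\varphi(i),\varphi(j))$ is uniform over ordered pairs of distinct elements. The events $\varphi(i)\in B$ therefore have nonpositive covariances, and the variance of $Z$ is at most $\mu$. By Chebyshev's inequality,

$$\text{Prob. }[Z<\mu/2]\le\frac4\mu<\frac1{M^2}. \tag{3.2}$$

There are at most $M^2$ pairs $c,c'$. So some $\varphi$ gives $Z\ge\mu/2$ for all of them, and we continue the path to that child.

For each such pair, at least $\delta_{t-1}^2p/2$ disjoint jobs now join $A$ to $B$. Whichever endpoint receives such a job is full at time $t$. Hence at least one of $c,c'$ is rich at time $t$.

It follows that, for each variable $x$, there cannot be both a pattern with $c_t=x$ and a pattern with $c_t=\bar x$ that cease to be rich at this step. We may therefore choose a truth assignment $\tau_t$ with the following property:

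$$\text{if $c$ is rich at time $t-1$, and $c_t$ is blank or false under $\tau_t$, then $c$ is rich at time $t$.} \tag{3.3}$$

For a blank entry, (3.3) holds because $\delta_t\le\delta_{t-1}$.

After $R$ rounds, let $\tau$ be the majority of $\tau_1,\dots,\tau_R$, taken variable by variable. Some clause has all its literals false under $\tau$. Each of these $k$ literals is false under at least $k$ of the $\tau_t$. So we can greedily choose distinct rounds for them, each literal being false in its own round.

This choice defines a pattern, which by (3.3) is rich at time $R$. A full track with this pattern has load $k$ at the leaf we have reached. ∎

**Theorem 3.2.** *For every fixed integer $W\ge2$, it is NP-hard to distinguish one-turn instances with $W_I\le W$ from those with $W_I\ge2W-1$.*

**Proof.** Apply Theorem 1.1 with $g=W-1$, so that $k=2W-1$. A clause with at least $g$ true literals has at most $W$ false ones. Now use Lemma 3.1, and Lemma 2.1 with $K=0$. ∎

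In particular, no fixed factor below two and no constant additive error can be guaranteed in polynomial time unless P = NP. The same construction gives an unconditional result.

**Theorem 3.3.** *For every integer $W\ge1$, there is a one-turn instance with $W_R=W$ and $W_I=2W$, in a lattice with $\log n\le2^{O(W)}$.*

**Proof.** Take $k=2W$ and $F=(x\vee\dots\vee x)\wedge(\bar x\vee\dots\vee\bar x)$. Lemmas 3.1 and 2.1 give $W_R\le W$ and $W_I\ge2W$. Equality holds in both, since $W_I\le2W_R$. The bound on $n$ follows from $M\le2R^k$ and the size estimate above. ∎

Theorem 3.2 is exact. The matching algorithm avoids the value $1/2$ in the relaxation, by a method familiar from promise constraint satisfaction [4].

**Theorem 3.4.** *If each net has at most two allowed trees, a routing of width at most $2W_I-1$ can be found in polynomial time, provided $W_I\ge1$.*

**Proof.** Describe a fractional routing by the weights of the first trees of the $N$ nets that have a choice. For $W=1,2,\dots$, try to find for each net $i$ a fractional routing $y^{(i)}$ of width at most $W$ with $y^{(i)}_i\in\{0,1\}$. This takes two linear programs per net, and succeeds for some $W\le W_I$.

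Start with $z=y^{(1)}$. For $i=2,\dots,N$, replace $z$ by $(1-\lambda)z+\lambda y^{(i)}$, choosing $\lambda\in\{0,1/N,\dots,1\}$ so that none of the first $i$ coordinates equals $1/2$. Each of these coordinates is an affine function of $\lambda$ that is not identically $1/2$. It excludes at most one value of $\lambda$, so a choice exists.

Finally give each net its tree of weight greater than $1/2$. Every edge then has width strictly less than $2W$. ∎

## 4. One-Turn Routing: The Additive Gap

The instances of Theorem 3.3 have an additive gap of only $\Omega(\log\log n)$. A larger gap comes from the adversary of Ajtai *et al.* [1] for the on-line carpool problem, which always offers a job to two tied tracks. Their strategy carries over through Lemma 2.1. We include the short analysis.

Take $k$ tracks. Label each node of the tree by a vector $D\in\mathbb Z^k$, with $D=0$ at the root. If the coordinates of $D$ are distinct, the node is a leaf. Otherwise choose $u\ne v$ with $D_u=D_v$. The node holds a plain job on $u,v$, and has two children labelled $D\pm(e_u-e_v)$, where $e_u,e_v$ are unit vectors.

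The coordinates of every label sum to zero. Consecutive distinct values among them differ by at most two, because a step that vacates a value $a$ occupies both $a-1$ and $a+1$. Hence $|D_u|\le2k$ for all $u$. Each step increases $\sum_uD_u^2$ by exactly two, so the depth is at most $2k^3$.

At a leaf, let $m_u$ be the number of plain jobs on the path that involve $u$. Put $k^3-\lceil m_u/2\rceil$ fixed jobs on $u$ at that leaf.

**Theorem 4.1.** *For all sufficiently large $n$ and every integer $W\ge\log_2n$, there is a one-turn instance in $L_n$ with*

$$W_R\le W\quad\text{and}\quad W_I\ge W+\tfrac16(\log_2n)^{1/3}. \tag{4.1}$$

**Proof.** Splitting the plain jobs equally gives value at most $k^3$.

Given an integral assignment, descend from the root, always moving to the child in which the recipient of the current job has its coordinate increased. At the resulting leaf, track $u$ has received $(m_u+D_u)/2$ plain jobs. Its load is thus at least $k^3+(D_u-1)/2$. The $k$ coordinates are distinct integers with sum zero, so one of them is at least $(k-1)/2$. The value is therefore at least $k^3+(k-3)/4$.

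Take $k=\lfloor(\frac13\log_2n)^{1/3}\rfloor$. The size is $O(k^42^{2k^3})$, which is at most $n/3$ for large $n$. Apply Lemma 2.1 with $K=W-k^3$. Since $3^{-1/3}/4>1/6$, we obtain (4.1). ∎

## 5. Two-Turn Routing

A second turn makes skew jobs available. When the player takes the long option, the adversary can move to the second child, where the job no longer threatens the short track. This lets us test a truth value to within a constant fraction of $B$ units of load, using only $2B$ rounds.

Let $F$ be a 3-CNF formula with $N$ variables and $M$ clauses, each on three distinct variables. Let $B$ be a positive integer. Each variable $x$ has four tracks $a_x,a'_x,b_x,b'_x$, and there is one further track $w$. The *witness* of the literal $x$ is $a'_x$, and the witness of $\bar x$ is $b_x$.

**Root.** For each variable $x$, the root holds $B$ plain jobs on $a_x,a'_x$ and $B$ plain jobs on $b_x,b'_x$. It also holds $B$ fixed jobs on every track other than $w$. The root has one subtree for each variable and one for each clause.

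**Variable test.** The subtree for $x$ is binary. Measure depth from its top. A node is a leaf if it has depth $2B$, or if the path from the top to it has taken $B$ steps to a first child. Every other node holds one skew job with short track $a_x$. The long track is $a'_x$ if the depth is less than $B$, and $b'_x$ otherwise.

**Clause test.** The subtree for a clause is a single leaf. For each of the three literals, it holds $B$ plain jobs on $w$ and the witness of that literal.

The size of this scenario tree is $O((N+M)4^B)$.

**Lemma 5.1.** *This scenario tree has the following properties.*

1. *Splitting every non-fixed job equally gives value at most $2B$.*
2. *If $F$ is satisfiable, some assignment has value at most $2B$.*
3. *If $F$ is unsatisfiable, every assignment has value at least $2B+B/13$.*

**Proof.** At any leaf, a track other than $w$ can be loaded by its $B$ fixed jobs, by $B$ plain jobs of the root, and by at most $B$ jobs of the test. The track $w$ can be loaded by at most $3B$ plain jobs. This proves (1).

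For (2), fix a satisfying truth assignment. If $x$ is true, give its plain root jobs to $a_x$ and $b_x$, and take the long option throughout its test. If $x$ is false, give them to $a'_x$ and $b'_x$, and take the short option throughout. In both cases the skew jobs go to tracks that received no plain root jobs, and at most $B$ of them count on any track at any leaf.

A witness has now received $B$ plain root jobs if its literal is false, and none if it is true. In a clause test, give the jobs of true literals to their witnesses and the jobs of false literals to $w$. At most two literals are false, so all loads are at most $2B$.

For (3), suppose that an assignment has value at most $2B+\Delta$, with $\Delta\ge0$. Apart from its fixed jobs, each track other than $w$ then has load at most $B+\Delta$.

Fix $x$, and let $\alpha$ and $\beta$ be the numbers of plain root jobs given to $a_x$ and $b_x$. Descend in the test of $x$, moving to the first child when the job takes its short option and to the second child otherwise. Every skew job on this path counts at the leaf reached. There are two cases.

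* The path takes $B$ steps to a first child. Then $\alpha+B\le B+\Delta$. So $a'_x$ has received $B-\alpha\ge B-\Delta$ plain root jobs.
* The path has length $2B$. Adding the loads of $a_x,a'_x,b'_x$ gives
$$\alpha+(B-\alpha)+(B-\beta)+2B\le3(B+\Delta).$$
So $b_x$ has received $\beta\ge B-3\Delta$ plain root jobs.

In either case, one of the literals $x,\bar x$ has a witness with at least $B-3\Delta$ plain root jobs. Declare that literal false.

Doing this for every variable gives a truth assignment, and it falsifies some clause. At the leaf of that clause, add the loads of the three witnesses and of $w$. Counting fixed jobs, plain root jobs and clause jobs in turn, we get

$$3B+3(B-3\Delta)+3B\le4(2B+\Delta). \tag{5.1}$$

Hence $\Delta\ge B/13$. ∎

**Theorem 5.2.** *For all sufficiently large $n$ and every integer $W\ge\log_2n$, there is a two-turn instance in $L_n$ with $W_R\le W$ and*

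$$W_I>W+\tfrac1{40}\log_2n. \tag{5.2}$$

*Moreover, let $W=W(n)\ge\log_2n$ be a polynomially bounded integer function computable in time polynomial in $n$. Then it is NP-hard to distinguish two-turn instances with $W_I\le W$ from those satisfying (5.2).*

**Proof.** Put $B=\lceil\frac13\log_2n\rceil$. The scenario tree has size $O((N+M)n^{2/3})$. This is at most $n/3$ once $n$ exceeds a suitable constant times $(N+M)^3$. Also $2B\le W$ for large $n$, and $B/13\ge\frac1{39}\log_2n$.

Apply Lemma 2.1 with $K=W-2B$. For the first statement, let $F$ consist of all eight clauses on three variables, and use parts (1) and (3) of Lemma 5.1. For the second, let $F$ be an arbitrary instance of 3-SAT, and use parts (2) and (3). ∎

Taking $W=\lceil\log_2n\rceil$ shows that the error term in (1.1) has the right order at logarithmic widths, even for two-turn instances.

## 6. Rounding Trees with Few Segments

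We now show that Theorem 5.2 is tight up to a constant factor. The argument adapts the known bounds for the discrepancy of several permutations [3], [16], together with the bit-by-bit rounding of [10].

Let $m=2n(n-1)$. Number the horizontal edges row by row, and then the vertical edges column by column, so that every straight segment is an interval of $\{1,\dots,m\}$. The *variation* of $v\in\mathbb Z^m$ is $\sum_e|v(e)-v(e-1)|$, where $v(0)=0$.

**Lemma 6.1.** *Given at most $m$ vectors $v_i\in\{-1,0,1\}^m$, each of variation at most $\kappa$, one can find in randomized polynomial time signs $\varepsilon_i$ with $\|\sum_i\varepsilon_iv_i\|_\infty=O(\kappa^{1/2}\log m)$.*

**Proof.** Maintain coefficients $y_i\in[-1,1]$, initially zero. Call $i$ *active* while $|y_i|<1-\delta$, where $\delta=1/m^2$. Suppose that $N$ indices are active.

Split each difference $v_i(e)-v_i(e-1)$ of an active vector into unit jumps of a common sign. List all these jumps in order of $e$. The list has length at most $\kappa N$. For each power of two $s$, cut it into consecutive blocks of length $s$, discarding an incomplete last block.

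To a block associate the vector $w\in\mathbb Z^N$ whose $i$-th entry is the sum of the jumps of $v_i$ in the block. The partial sums of the jumps of $v_i$ stay in $\{-1,0,1\}$. Thus $\|w\|_\infty\le2$ and $\|w\|_1\le s$, so $\|w\|_2\le(2s)^{1/2}$.

Let $s_0$ be the power of two in $[64\kappa,128\kappa)$. Use $\lambda=0$ for blocks of length at least $s_0$, and $\lambda=(32j)^{1/2}$ for blocks of length $s_0/2^j$ with $j\ge1$. Then

$$\sum e^{-\lambda^2/16}\le\frac N{32}+\frac N{64}\sum_{j\ge1}2^je^{-2j}\le\frac N{16},$$

so Theorem 1.2 applies. Every prefix of the list is a disjoint union of blocks of distinct lengths. Each coordinate of $\sum_iy_iv_i$ therefore changes by at most

$$\sum_{j\ge1}(32j)^{1/2}(2s_0/2^j)^{1/2}=O(\kappa^{1/2}),$$

while the number of active indices is at least halved.

After $O(\log m)$ rounds only a bounded number of indices remain active. Rounding every $y_i$ to a nearest sign then adds $O(1)$. ∎

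**Theorem 6.2.** *If every allowed tree is a union of at most $b$ straight segments, a routing of width*

$$W_R+O(b^{1/2}\log n) \tag{6.1}$$

*can be found in randomized polynomial time.*

**Proof.** Take a basic optimal solution of the relaxation. The number of positive tree weights is at most $m$ plus the number of nets, so at most $2m$ weights are fractional. Round these up or down to multiples of $2^{-h}$, where $h=\lceil\log_22m\rceil$, keeping the total weight of each net equal to one. This changes the width by at most one.

Now take $j=h,h-1,\dots,1$ in turn. Within each net, an even number of weights are odd multiples of $2^{-j}$. Pair them up. There are at most $m$ pairs in all. For each pair, the difference of the incidence vectors of the two trees has entries in $\{-1,0,1\}$ and variation at most $4b$.

Choose signs for these differences by Lemma 6.1, and move weight $2^{-j}$ within each pair according to its sign. All weights become multiples of $2^{-j+1}$, and the width grows by $O(2^{-j}b^{1/2}\log n)$. Summing over $j$ gives (6.1). ∎

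## 7. Conclusions

For one-turn routing we have determined the best ratio to the rational optimum, which is two. Unless P = NP, we have also determined the best polynomial-time guarantee that depends on $W_I$ alone, which is $2W_I-1$.

For prescribed routes with any fixed bound of two or more on the number of turns, the best additive error is $\Theta(\log n)$. This holds against $W_R$ unconditionally, and against $W_I$ unless NP has randomized polynomial-time algorithms. It holds at every polynomially bounded width from $\log_2n$ upward, including the widths $n^c$ that motivate [15]. There the error in (1.1) is a power of $n$, so it can be improved greatly. Comparing with the integer optimum, however, brings no further gain in order.

Two questions remain open. We have not determined the additive gap of one-turn routing, which lies between $\Omega((\log n)^{1/3})$ and $O(\log n)$. Our constructions give each net its own columns, and a better lower bound may have to make the vertical edges compete as well. Also, Theorem 5.2 uses prescribed lists, as the model of [15] permits. We do not know whether it remains true when every two-turn shortest path is allowed.
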